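# Private Federated Learning with One-Bit Sketches: Optimal Rates with and without Heavy Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning (FL) usually pays a polynomial price in the model dimension. DPSFL (Zhang, Xie and Yin 2024) avoids this price by sketching the heavy coordinates of the gradient, but its $T^{-1/2}$ convergence theorem needs a very large privacy budget. We propose OBSFL, in which each client may send a single bit and has client-level local $\rho$-zCDP for any $\rho>0$. With $n$ smooth clients, $\rho\le1$ and $\tau$-heavy gradients, its squared gradient norm is $\tilde O(\tau^{-1}(n\rho)^{-2/3})$. Without any heaviness assumption, it reaches $\ell_p$ gradient norm $\alpha$, for any $p>2$, using
$$\tilde O\big(\rho^{-1}\alpha^{-\max\{2+4/(p-2),\;3+2/(p-2)\}}\big)$$
clients. The dimension enters only through a logarithm. In high dimension we match both rates up to logarithmic factors, against all private protocols in which each client speaks once.

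## 1 Introduction

FL trains a shared model on data that stay with the clients. The messages used for training can expose those data (**privacy leakage**), and they can be as long as the model (**communication cost**). Differential privacy and compression address these two problems. The usual convergence bounds for both deteriorate polynomially with the dimension $d$.

Zhang, Xie and Yin (2024) proposed DPSFL, which adds Gaussian noise to a count sketch and updates only heavy coordinates. Consider an $L$-smooth objective with initial gap $D$, clipping threshold $C$ and heaviness parameter $\tau$. Their main theorem bounds the squared gradient norm after $T$ rounds, with a leading term of order
$$\frac{LD+C^2(1+\mathrm{NoiImp})}{\sqrt T},\qquad \mathrm{NoiImp}=\tilde\Theta\Big(\frac1{\rho\tau}\Big).\tag{1}$$
Each client sends $O\big(\log(dT/\delta)/(\sqrt\tau-2\sqrt{\mathrm{NoiImp}})^2\big)$ counters, where $\delta$ is a failure probability. Three challenges remain.

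**Challenge 1: Converging under strong privacy.** The sketch size diverges as NoiImp approaches $\tau/4$, and staying below that value requires $\rho>4/\tau^2$. Moreover, the sensitivity is defined for a change in one gradient coordinate. **Solution:** Our clients send randomized signs of Gaussian projections, which protect their entire data. The server averages over clients before selecting coordinates.

**Challenge 2: Converging without heavy coordinates.** One can ask for a small $\ell_p$ gradient norm instead. This requires controlling both a few large coordinates and many small ones. **Solution:** The server tracks several sparsity levels. It visits a dense level only after the sparser levels have stalled.

**Challenge 3: Proving optimality.** A client knows its whole loss function, so gradient-oracle lower bounds do not cover all protocols. **Solution:** We embed pointer chasing in a smooth binary counter. Dense and sparse pointers alternate, and no single client can follow them.

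**Our main contributions:**

- For every $\rho>0$, we prove a bound of order $LD/T+(NT)^{-1/2}$ with $N$ clients per round and one-bit messages. The second term improves to $(NT)^{-2/3}$ for smooth clients (Theorem 3).
- We prove that the resulting number of clients, including its dependence on $\tau$, is optimal up to logarithms (Theorem 6).
- We determine the optimal exponent for every $\ell_p$ norm with $p>2$, without assuming heaviness (Theorem 4 and Corollary 1). The exponent $3+2/(p-2)$ arises because two top-$k$ requirements together can cost polynomially more than either alone.

## 2 Related Work

### 2.1 Differentially Private Federated Learning

**Variance reduction.** Recursive gradient estimators (Nguyen et al. 2017; Fang et al. 2018) improve private nonconvex rates (Arora et al. 2023; Lowy et al. 2023). These general rates are polynomial in $d$. We use such an estimator and restart it according to accumulated movement, an idea from Ganesh et al. (2023).

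**Sparsity.** With a trusted curator, Mangold et al. (2023) study greedy coordinate descent and Ghazi et al. (2024) treat individually sparse gradients. Zhang and Xie (2026) train on a selected support, with bounds that depend on the gradient energy it captures.

**Lower bounds.** The chain constructions of Carmon et al. (2020) and Arjevani et al. (2023) concern oracle algorithms. The private oracle bounds of Acharya et al. (2021) and Menart and Nikolov (2025) concern convex objectives. Our proof builds on the chain idea and on the hide-and-seek argument of Shamir (2014). Joseph, Mao and Roth (2020) used pointer chasing in local privacy. Our counter's dyadic checkpoints resemble those of Bennett (1989).

**In summary**, we know of no earlier tight rates for locally private nonconvex learning under heaviness or in $\ell_p$ norms with $p>2$.

### 2.2 Communication-Efficient Federated Learning

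DPSFL extends FetchSGD (Rothchild et al. 2020). SoteriaFL (Li et al. 2022) and SSTQ (Javanmard et al. 2026) combine privacy with compression, with errors polynomial in $d$. Fed-SGM (Li, Chen and Banerjee 2025) obtains logarithmic dependence on $d$ by assuming a small intrinsic dimension of the Hessian.

Our randomizer is the halfspace mechanism of Duchi, Jordan and Wainwright (2018), shortened by public randomness as in Bassily and Smith (2015). Its decoder is the linear estimator of one-bit compressed sensing (Plan and Vershynin 2013).

**In summary**, these primitives are known. Our contribution is the multilevel schedule, its analysis and the matching lower bounds.

## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 1 (Local zCDP).** A mechanism is $\rho$-zCDP if, for *any* two client inputs and every $t>1$, the Rényi divergence of order $t$ between its output laws is at most $\rho t$.

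An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP, and zCDP parameters add under composition (Bun and Steinke 2016). Any two output laws of a $\rho$-zCDP mechanism satisfy
$$\mathrm{KL}\le\rho,\qquad 1+\chi^2\le e^{2\rho}.\tag{2}$$
By convexity, (2) also holds for random inputs.

**Definition 2 (Private protocol).** The server addresses $n$ clients in turn. Using its coins and the earlier messages, it chooses a $\rho$-zCDP mechanism, which the next client applies to its entire loss function. The server then outputs a model. Computation and message length are unrestricted.

### 3.2 Objectives and Heavy Coordinates

Clients hold i.i.d. continuously differentiable losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\mathbb Ef_i$. We write $\|\cdot\|$ for the Euclidean norm and assume:

- $f$ is $L$-smooth and $f(0)-\inf f\le D$.
- $\|\nabla f_i\|\le C$ everywhere.
- Each $f_i$ is $\bar L$-smooth, where $\bar L\in[L,\infty]$.

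The value $\bar L=\infty$ imposes no smoothness on the clients, as in DPSFL. That paper assumes that clipping shrinks gradients by at most a constant factor, which gives the gradient bound up to a constant.

Let $\mathrm{Top}_k(g)$ keep the $k$ entries of $g$ of largest magnitude, and let $\|g\|_{(k)}=\|\mathrm{Top}_k(g)\|$.

**Definition 3.** The objective is $(k,\tau)$-*heavy* if $\|\nabla f(w)\|_{(k)}^2\ge\tau\|\nabla f(w)\|^2$ for all $w$.

For $k=1$, this says that every gradient has a $\tau$-heavy coordinate in the sense of DPSFL. The DPSFL theorem leaves its heaviness hypothesis implicit, and FetchSGD imposes one on its own error-accumulation vectors. Definition 3 concerns only $f$, so it allows different algorithms to be compared. We do not claim that the two hypotheses are equivalent.

## 4 FL Based on One-Bit Sketches (OBSFL)

### 4.1 The Framework of OBSFL

OBSFL takes *levels* $(k_j,\gamma_j)$, $j=1,\dots,J$, with $1\le k_j\le d$ and $0<\gamma_1\le\dots\le\gamma_J\le C$. It seeks a model satisfying $\|\nabla f(w)\|_{(k_j)}\le\gamma_j$ for every $j$.

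| Symbol | Description |
|---|---|
| $b$ | bits per client, any positive integer |
| $\delta\in(0,1)$ | failure probability |
| $Q=\sum_j(1+\lfloor 8LD/\gamma_j^2\rfloor)$ | query budget |
| $\Lambda=\ln(4Q/\delta)$ | confidence factor |
| $\kappa_j=\Lambda+\dfrac{k_j\ln(5ed/k_j)+\Lambda}{\min\{b,\rho\}}$ | noise factor |
| $B_j=\lceil2^{15}\kappa_jC^2/\gamma_j^2\rceil$ | restart batch size |
| $S_j=\min\{LD/\gamma_j^2,\ \bar LD/(C\gamma_1)\}$ | effective number of restarts |

**Client side (Algorithm 1).** The input is a vector $g$ and a public bound $G>0$. Let $\epsilon=\min\{1,\sqrt{2\rho/b}\}$.

1. Clip $g$ to norm at most $G$.
2. Read fresh public vectors $s_1,\dots,s_b\sim\mathcal N(0,I_d)$.
3. Send independent signs $\sigma_l$ with means $\tanh(\epsilon/2)\,(\|g\|/G)\operatorname{sign}\langle s_l,g\rangle$.

The server decodes this message as
$$\hat g=\frac{G\sqrt{\pi/2}}{b\tanh(\epsilon/2)}\sum_{l=1}^b\sigma_ls_l .$$

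**Server side (Algorithm 2).** Level $j$ stores an estimate $\hat g_j$, its last query point $w_j$ and a counter $\Delta_j$. Start with $w=0$ and $j=1$. Repeat the following while $j\le J$, then return $w$.

1. *Query level $j$*, using new clients.
   - *Restart* if this is the level's first query, if $\bar L=\infty$, or if $\Delta_j+\bar L\|w-w_j\|>C$. Then $B_j$ clients sketch $\nabla f_i(w)$ with bound $C$. Set $\hat g_j$ to the decoded average and set $\Delta_j=0$.
   - Otherwise let $G=\bar L\|w-w_j\|$. Then $\lceil B_jG/C\rceil$ clients sketch $\nabla f_i(w)-\nabla f_i(w_j)$ with bound $G$. Add the decoded average (zero if $G=0$) to $\hat g_j$, and add $G$ to $\Delta_j$.
2. Set $w_j=w$ and $v=\mathrm{Top}_{k_j}(\hat g_j)$.
3. If $\|v\|>3\gamma_j/4$, set $w\leftarrow w-\frac{\gamma_j}{2L}\frac v{\|v\|}$ and $j\leftarrow1$. Otherwise set $j\leftarrow j+1$.

### 4.2 Privacy Analysis

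**Theorem 1.** OBSFL gives every client local $\rho$-zCDP, for arbitrary losses and every value of the public randomness.

*Proof.* Each sign takes either value with probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$, so it is $\epsilon$-DP. A client sends $b$ signs in total, and $b\epsilon^2/2\le\rho$. ∎

## 5 Convergence Analysis of OBSFL

Under our assumptions, clipping never changes a vector.

### 5.1 Convergence in Top-$k$ Norms

**Step 1. Bound the error of one sketch.**

**Lemma 1.** If $\|g\|\le G$, then $\mathbb E\hat g=g$. For every unit vector $v$ and real $t$,
$$\mathbb E\exp(t\langle\hat g-g,v\rangle)\le\exp\big(15t^2G^2/\min\{b,\rho\}\big).$$

*Proof.* Unbiasedness follows from $\mathbb E[s\operatorname{sign}\langle s,g\rangle]=\sqrt{2/\pi}\,g/\|g\|$. The variable $X=\sigma_l\langle s_l,v\rangle$ has the absolute value of a standard Gaussian. Symmetrization gives $\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(2tX)=e^{2t^2}$. By independence, the total exponent is at most $\pi t^2G^2/(b\tanh^2(\epsilon/2))$. Finally, $\tanh(\epsilon/2)\ge0.46\epsilon$ and $b\epsilon^2\ge\min\{b,\rho\}$. ∎

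**Step 2. Bound the accumulated error.** Call a query at level $j$ *accurate* if it ends with $\|\hat g_j-\nabla f(w)\|_{(k_j)}\le\gamma_j/4$.

**Lemma 2.** With probability at least $1-\delta$, none of the first $Q$ queries is inaccurate.

*Proof.* Condition on the history before a restart of level $j$, and consider that level's queries up to its next restart. Give each participating client a weight equal to its bound $G$ divided by its batch size. These weights are predictable. Since $\Delta_j\le C$, their squares sum to at most
$$C^2/B_j+C\Delta_j/B_j\le2C^2/B_j .$$
The estimation error is the sum of two martingales, one from client sampling and one from sketching.

We use the following consequence of Pinelis (1994, Theorem 3.1). If the increments of a Euclidean martingale have predictable norm bounds whose squares sum to at most $V$, its norm ever reaches $x$ with probability at most $2e^{-x^2/(4V)}$. The sampling martingale has $V=8C^2/B_j$. It therefore reaches $\gamma_j/8$ with probability at most $2e^{-\Lambda}$.

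For the sketching martingale, take a $1/2$-net of the unit sphere on each set of $k_j$ coordinates. There are at most $(5ed/k_j)^{k_j}$ net points. The top-$k_j$ norm is at most twice the largest inner product with one of them. By Lemma 1 and the maximal inequality for nonnegative supermartingales, a given inner product ever reaches $\gamma_j/16$ with probability at most
$$\exp\Big(-\frac{\gamma_j^2B_j\min\{b,\rho\}}{30720\,C^2}\Big)\le(5ed/k_j)^{-k_j}e^{-\Lambda}.$$
Each restart thus contributes failure probability at most $3e^{-\Lambda}\le\delta/Q$. The first $Q$ queries contain at most $Q$ restarts. ∎

**Step 3. Count queries and clients.**

**Theorem 2.** With probability at least $1-\delta$, OBSFL returns $w$ with $\|\nabla f(w)\|_{(k_j)}\le\gamma_j$ for every $j$. It uses at most $Q$ queries and
$$16\sum_jB_j(1+S_j)=O\Big(\sum_j\frac{\kappa_jC^2}{\gamma_j^2}(1+S_j)\Big)$$
clients.

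*Proof.* Work on the event of Lemma 2. A step after an accurate query at level $j$ satisfies $\langle\nabla f(w),v/\|v\|\rangle\ge\gamma_j/2$. By smoothness, it decreases $f$ by at least $\gamma_j^2/(8L)$, which is $\gamma_j/4$ times its length.

Between two queries at level $j$ there is a step at some level $j'\ge j$. Hence, while the preceding queries are accurate, level $j$ is queried at most $Q_j=1+\lfloor8LD/\gamma_j^2\rfloor$ times. Query $Q+1$ is therefore never made. The total path length is at most $4D/\gamma_1$. In the last pass, every level certifies $\|\nabla f(w)\|_{(k_j)}\le3\gamma_j/4+\gamma_j/4$.

No batch at level $j$ exceeds $B_j$, so the level uses at most $B_jQ_j$ clients. If $\bar L<\infty$, its values of $\bar L\|w-w_j\|$ sum to at most $4\bar LD/\gamma_1$. Each restart after the first accounts for more than $C$ of this sum. Restarts, increments and rounding together use at most
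$$B_j\Big(1+\frac{8\bar LD}{C\gamma_1}\Big)+Q_j\le2B_j\Big(1+\frac{8\bar LD}{C\gamma_1}\Big)$$
clients, because $B_j\ge C^2/\gamma_j^2$, $\bar L\ge L$ and $\gamma_1\le C$. Take the smaller of the two counts. ∎

### 5.2 Convergence with Heavy Coordinates

**Theorem 3.** Let $f$ be $(k,\tau)$-heavy and let $T\ge4$. Put
$$\kappa=\ln(4T/\delta)+\frac{k\ln(5ed/k)+\ln(4T/\delta)}{\min\{b,\rho\}}.$$
With probability at least $1-\delta$, in $T$ rounds of at most $N$ clients, OBSFL returns $w$ with
$$\|\nabla f(w)\|^2\le\frac{c_0}{\tau}\left[\frac{LD}T+\frac{\kappa C^2}{NT}+\min\Big\{\Big(\frac{\kappa LDC^2}{NT}\Big)^{1/2},\Big(\frac{\kappa\bar LDC}{NT}\Big)^{2/3}\Big\}\right].$$
Here $c_0$ is an absolute constant. The algorithm does not need to know $\tau$.

*Proof.* Use one level $(k,\gamma)$, with $\gamma^2$ equal to $c_0$ times the bracket. If $\gamma\ge C$, return $0$. Otherwise, for large $c_0$, Theorem 2 uses at most $T/2$ queries and $NT/2$ clients. Splitting the batches into rounds of at most $N$ clients takes at most $T$ rounds. Heaviness gives $\|\nabla f(w)\|^2\le\gamma^2/\tau$. ∎

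Unlike (1), this bound holds for every $\rho$, allows $b=1$ and improves with $N$. Its factor $1/\tau$ cannot be avoided under Definition 3, even for large $\rho$ (Theorem 6).

### 5.3 Convergence without Heavy Coordinates

For $p\in(2,\infty]$, define
$$e(p)=\begin{cases}\max\{2+\frac4{p-2},\ 3+\frac2{p-2}\},&\bar L<\infty,\\[2pt]\max\{2+\frac4{p-2},\ 4\},&\bar L=\infty.\end{cases}$$

**Theorem 4.** Fix $p,L,\bar L,C,D$. Let $\rho\le1$ and let $\alpha$ be sufficiently small. With probability at least $1-\delta$, OBSFL finds $w$ with $\|\nabla f(w)\|_p\le\alpha$ using one bit from each of
$$\rho^{-1}\alpha^{-e(p)}\operatorname{polylog}\big(d/(\alpha\delta)\big)$$
clients.

*Proof.* Put $\alpha'=\alpha/\ln(1/\alpha)$ and $\gamma(k)=\alpha'k^{1/2-1/p}$. Let $K=2^J$ be the least power of two with $\gamma(K)\ge C$. Use the levels $(\min\{k,d\},\gamma(k))$ for $k=1,2,4,\dots,K/2$.

For $p=\infty$, the first level gives the accuracy. For finite $p$, sort the entries of the final gradient by magnitude. Those with rank in $[k,2k)$ are at most $\gamma(k)/\sqrt k$, so their $p$th powers sum to at most $\alpha'^p$. Those with rank at least $K$ contribute at most $C^2(C/\sqrt K)^{p-2}\le\alpha'^p$. Thus $\|\nabla f(w)\|_p\le(J+1)^{1/p}\alpha'\le\alpha$.

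If $\bar L<\infty$, level $k$ costs $\rho^{-1}k\gamma(k)^{-2}\min\{\gamma(k)^{-2},1/\alpha'\}$ clients, up to logarithms. This is piecewise a power of $k$. Its maximum is therefore at $k=1$, at $\gamma(k)^2\asymp\alpha'$, or at $\gamma(k)\asymp1$. The corresponding exponents of $1/\alpha$ are $3$, $3+2/(p-2)$ and $2+4/(p-2)$. If $\bar L=\infty$, the cost is $\rho^{-1}k\gamma(k)^{-4}$, whose endpoint exponents are $4$ and $2+4/(p-2)$. ∎

## 6 Lower Bounds

Fix $k$ and $0<\gamma_1\le\gamma$. Let $\kappa_*=k/\rho$ if $\rho\le1$, and let $\kappa_*=1$ otherwise. Put
$$S=\min\Big\{\frac{LD}{\gamma^2},\frac{\bar LD}{C\gamma_1}\Big\},\qquad n_*=\frac{\kappa_*C^2S}{\gamma^2},\qquad m=\big\lceil64\ln\big(100(1+\rho)(1+n_*)^2\big)\big\rceil .$$
Let $c_1$ be a large absolute constant, and let $c$ be large in terms of $c_1$. Throughout this section we assume
$$\min\{S,C/\gamma\}\ge cm^4,\qquad d\ge k+2m^2.\tag{3}$$
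The construction has a *heavy variant* for a target Euclidean accuracy $\alpha$. For it we put $d'=\lceil16\rho n_*\rceil+48$ and also assume
$$\gamma_1=\gamma=\alpha\sqrt{8\tau},\qquad\tau\le\frac1{4m^2},\qquad c\alpha^2\le\min\{C^2,LD/m\},\qquad d\ge k+2m^2+d'.\tag{4}$$

Set $u=c_1m^3D/S$, $q=c_1\sqrt m\,\gamma/C$, $R=\gamma/\gamma_1$ and $k'=\max\{k,m\}$. Let $M=2^h$ be the largest power of two not exceeding $D/(6mu)$. Then $2\le M\le n_*$, $h\le m$ and $q\le1/20$.

### 6.1 The Hard Instances

The model has registers $x^1,\dots,x^h\in\mathbb R^m$, which encode a counter $t$, and a register $y\in\mathbb R^{k'}$. In state $t$, descent pulls $y$ toward a secret *word* $v_t$. Reaching that word reveals a secret *key* $a_{t+1}$, which advances the counter.

**Step 1. Construct the client losses.**

*Codes.* Greedy packing and Hoeffding's inequality give a set of keys $\mathcal A\subset\{\pm m^{-1/2}\}^m$ and a set of words $\mathcal V\subset\{\pm k'^{-1/2}\}^{k'}$ with $|\mathcal A|\ge e^{m/8}$ and $|\mathcal V|\ge e^{k'/8}$. Distinct elements of either set have inner product at most $1/2$. Draw $a_1,\dots,a_{M-1}\in\mathcal A$ and $v_0,\dots,v_{M-1}\in\mathcal V$ independently and uniformly.

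*Margins.* Let $\omega(x)=\sqrt{1+\|x\|^2}-1$ and $\mu_a(x)=\frac12\langle a,x\rangle-\frac9{20}\omega(x)$. Then $\mu_a(0)=0$, and the gradient and Hessian of $\mu_a$ have norm at most $1$. Also,
$$\langle\nabla\mu_a,a\rangle\ge\tfrac1{20},\qquad\mu_a-1\le\langle\nabla\mu_a(x),x\rangle\le\mu_a,\qquad\mu_a+\mu_{a'}<1\quad(a\ne a').\tag{5}$$
These follow from $\|\nabla\omega\|\le1$, from $\omega\le\langle\nabla\omega,x\rangle\le\omega+1$, and from $\|a+a'\|\le\sqrt3$, respectively.

*Cutoffs.* Fix a nondecreasing $C^2$ function $\operatorname{step}$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with derivative at most $2$. Define
$$\lambda_\ell(s)=\operatorname{step}\big((s-3)/2^\ell\big),\qquad\nu_\ell(s)=\lambda_\ell(s-2^\ell),$$
$$\psi_\ell(s)=\int_{-\infty}^s\operatorname{step}(r-2)\operatorname{step}(4+2^{\ell+1}-r)\,dr,\qquad\phi(s)=\int_0^s\operatorname{step}(4-|r|)\,dr.$$
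Thus $0\le\psi_\ell\le2^{\ell+1}+2$, and $\psi_\ell'=1$ on $[3,3+2^{\ell+1}]$. Likewise $|\phi|\le4$, and $\phi'=1$ on $[-3,3]$.

Put $\beta(y)=\operatorname{step}(2-4\|y\|)$. The bumps $\beta(y-v)$, $v\in\mathcal V$, are nonzero on disjoint sets. The map $\Phi(y)=R\phi(\|y\|/R)\,y/\|y\|$ is $1$-Lipschitz and equals $y$ for $\|y\|\le3$. Let $\Omega(y)$ equal $\|y\|^2/2$ for $\|y\|\le2$ and $2\|y\|-2$ otherwise. Finally, put $A_\ell=2^\ell(536+3\ell)$.

*Tables.* For each $t=1,\dots,M-1$ there are two kinds of table.

- The key table has entries $(\xi_{t,a},Z_{t,a})\in\{\pm1\}\times\mathcal V$, indexed by $a\in\mathcal A$. Its *planted* entry, at $a_t$, is $(1,v_t)$.
- The word table has entries $(\zeta_{t,v},U_{t,v})\in\{\pm1\}\times\mathcal A$, indexed by $v\in\mathcal V$. Its planted entry, at $v_{t-1}$, is $(1,a_t)$.

All other entries are uniform and independent, and are drawn afresh for each client. Let $(q_1,q_2)=(q,1)$ if $\rho\le1$, and let $(q_1,q_2)=(1/2,2q)$ otherwise.

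With probability $q_1$, a client has *type I*. It holds the key tables and $Z_0=v_0$. Every coordinate of each of its words is then multiplied by an independent sign of mean $q_2$. Otherwise the client has *type II*, and holds the signs $\xi$ and the word tables.

*The counter.* Consider the complete binary tree with leaves $0,\dots,M-1$. An internal node $I$ has height $\ell\ge1$, children $I_0,I_1$ and index $t=\min I_1$. Each $t\ge1$ indexes exactly one internal node, whose height we call $\ell(t)$. Starting from $W_{\rm root}=1$, define
$$W_{I_0}=W_I\Big(1-\sum_a\lambda_\ell(\mu_a(x^\ell))\Big),\qquad W_{I_1}=W_I\sum_a\xi_{t,a}\nu_\ell(\mu_a(x^\ell)).$$
We call the two multipliers *gates*, and write $W_t$ for the weight of leaf $t$. By (5), each sum over keys has at most one nonzero term.

For $t\ge1$, let $Z_t(x)=Z_{t,a}$ for the unique $a$ with $\mu_a(x^{\ell(t)})>2$. If there is no such $a$, then $W_t$ vanishes near $x$, and we set $Z_t(x)=0$. Define
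$$\begin{aligned}
P&=\sum_{I\text{ internal}}W_I\sum_a\xi_{t,a}\,(A_{\ell-1}\lambda_\ell+\psi_\ell)(\mu_a(x^\ell)),\\
X&=132\sum_tW_t\,\langle Z_t(x),\Phi(y)\rangle,\\
Y&=\sum_tW_t\Big[268+\sum_v\zeta_{t+1,v}\,\beta(y-v)\,\phi\big(\mu_{U_{t+1,v}}(x^{\ell(t+1)})\big)\Big].
\end{aligned}$$
The inner sum in $Y$ is omitted for $t=M-1$.

The heavy variant has a further register $z\in\mathbb R^{d'}$ and a uniform secret $\theta\in\{0,\pi/2\}^{d'}$, known to all clients. It uses
$$\Psi=\Big(1-\sum_a\xi_{M/2,a}\lambda_h(\mu_a(x^h))\Big)\frac M{d'}\sum_{j=1}^{d'}\big(1-\cos(\sqrt{d'}z_j-\theta_j)\big).$$
In the basic construction, $\Psi=0$.

*Losses.* Put $F_0=\frac1{40}\sum_\ell\omega(x^\ell)+132\,\Omega(y)-P+\Psi$. Type I clients have loss $F_0-X/q$. Type II clients have loss $F_0-Y/(1-q_1)$.

Each product above uses at most one entry from each table, and unplanted signs have mean zero. The mean loss is therefore $F=F_0-X-Y$, evaluated with
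$$\xi_{t,a}=\mathbf 1[a=a_t],\qquad\zeta_{t,v}=\mathbf 1[v=v_{t-1}],\qquad Z_t=v_t,\qquad U_{t,v}=a_t .$$
Rescale it, and every client loss, by $f(r_xx,r_yy,r_zz)=uF(x,y,z)$, where
$$r_x=\frac u{61\sqrt m\,\gamma_1},\qquad r_y=\frac u{61\sqrt m\,\gamma},\qquad r_z=\frac{uM}{2\alpha}.$$
Any remaining coordinates of $\mathbb R^d$ are unused.

For the mean loss, $P+X+Y=H_{\rm root}$, where
$$\begin{aligned}
H_t&=268+132\langle v_t,\Phi(y)\rangle+\beta(y-v_t)\,\phi\big(\mu_{a_{t+1}}(x^{\ell(t+1)})\big),\\
H_I&=\Big(1-\sum_a\lambda_\ell(\mu_a)\Big)H_{I_0}+(A_{\ell-1}\lambda_\ell+\psi_\ell)(\mu_{a_t})+\nu_\ell(\mu_{a_t})H_{I_1}.
\end{aligned}\tag{6}$$
The last term of $H_{M-1}$ is omitted. If $\|y\|\le2$, the leaf values lie in $[0,A_0]$. Since $2A_{\ell-1}+2^{\ell+1}+2\le A_\ell$, induction then gives $0\le H_I\le A_\ell$. The same induction without $X$ gives $0\le P+Y\le A_h$ for every $y$.

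**Step 2. Verify the assumptions.**

**Lemma 3.** For all table contents, the rescaled client losses are $C$-Lipschitz and $\bar L$-smooth. Their mean $f$ is $L$-smooth and satisfies $f(0)-\inf f\le D$.

*Proof.* At any point, one of the two gates of each node vanishes together with its first two derivatives. Only one root-to-leaf path therefore contributes to the gradient and Hessian.

A gate at height $\ell$ is bounded by $1$ and has first and second derivatives $O(2^{-\ell})$. Summing over ancestors gives the same bounds for $W_I$ at height $\ell$. Its multiplier in $P$ is $O(h2^\ell)$, with first and second derivatives $O(h)$. Hence $P$ and $Y$ have gradient and Hessian $O(h^2)$. Similarly, $X/R$ has gradient and Hessian $O(1)$ as a function of $(x,y/R)$. These bounds also hold for the mean loss.

Note that $r_x=Rr_y\ge r_y$, and that the definition of $S$ gives $r_x\ge C/\bar L$. After rescaling, the bounds are as follows.

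| Term | Gradient norm | Smoothness |
|---|---|---|
| $P,X,Y$ and the terms in $\omega,\Omega$ | $O(m^{5/2}\gamma)$ | $O(m^2u/r_y^2)=O(L/c_1)$ |
| $X/q$ | $O(u/(qr_y))=O(C/c_1)$ | $O(C/(c_1r_x))=O(\bar L/c_1)$ |
| $\Psi$ | $O(u/r_x+\alpha)$ | $O(u/r_x^2+uM/r_z^2)=O(L/c_1+m\alpha^2/D)$ |

The second row does not occur in the mean loss. Conditions (3) and (4) now give the derivative bounds.

For the gap, $F(0)\le2M$ and $132\,\Omega(y)-X\ge132(\Omega(y)-\|y\|)\ge-66$. Thus $f(0)-\inf f\le u(2M+66+A_h)\le6muM\le D$. ∎

**Step 3. Show that stationary points reveal a late key.**

**Lemma 4.** If $\|\nabla f\|_\infty\le\gamma_1$ and $\|\nabla f\|_{(k)}\le\gamma$ at a point, then $\mu_{a_{M/2}}(x^h)>3+2M$ there.

*Proof.* The hypotheses imply $\|\nabla_{x^\ell}F\|\le1/61$ for all $\ell$, and $\|\nabla_yF\|\le1/61$. Since $\|\nabla_yX\|\le132$ and $\|\nabla_yY\|\le32$, the term $132\,\Omega$ forces $\|y\|<2$. The bounds following (6) therefore apply.

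We walk down the tree, keeping the gates on our path equal to $1$ and their sibling gates equal to $0$. Suppose we have reached a node $I$ of height $\ell$ and index $t$. Write $\mu=\mu_{a_t}(x^\ell)$. As a function of $x^\ell$, the objective is $\omega(x^\ell)/40-H_I+\Psi$ plus a constant.

The function $H_{I_1}$ does not depend on $x^\ell$. The function $H_{I_0}$ depends on it only through a term $\eta_I\phi(\mu)$ from leaf $t-1$, with $\eta_I\ge0$. Consequently,
$$\nabla_{x^\ell}F=\tfrac1{40}\nabla\omega-\Gamma\,\nabla\mu_{a_t}+H_{I_0}\sum_{a\ne a_t}\lambda_\ell'(\mu_a)\nabla\mu_a,$$
where
$$\Gamma\ge\lambda_\ell'(\mu)(A_{\ell-1}-H_{I_0})+\psi_\ell'(\mu)+\nu_\ell'(\mu)H_{I_1}+\Big(1-\sum_a\lambda_\ell(\mu_a)\Big)\eta_I\phi'(\mu).$$
Every summand is nonnegative. The inequality allows for $\Psi$, which adds a nonnegative term at the root.

Suppose $\mu\le-1$. Then $\|x^\ell\|\ge1$. By (5), the last two terms of the gradient have nonnegative inner product with $x^\ell$, since $\lambda'_\ell(\mu_a)\ne0$ requires $\mu_a>3$. The radial derivative is then at least $1/(40\sqrt2)>1/61$, a contradiction.

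So $\mu>-1$, and all other margins are below $2$. The sum over $a\ne a_t$ vanishes, and
$$-\langle\nabla_{x^\ell}F,a_t\rangle\ge\Gamma/20-1/40 .$$
This forces $\Gamma<1$, which excludes $\mu\in[3,3+2^{\ell+1}]$. If $\mu\in(-1,3)$, the gates are $(1,0)$ and we go left. If $\mu>3+2^{\ell+1}$, they are $(0,1)$ and we go right.

Let $t$ be the leaf reached. Then $\nabla_yF=132(y-v_t)-\nabla_yY$, so $\|y-v_t\|\le33/132$ and $\beta(y-v_t)=1$. If $t<M-1$, the walk went left at the node $I$ of index $t+1$. There $\eta_I=1$ and $\phi'(\mu)=1$, contradicting $\Gamma<1$. Hence $t=M-1$, and the walk went right at the root. ∎

### 6.2 The Cost of Finding the Key

**Step 4. Show that an entry at an unknown position is hard to detect.**

**Lemma 5.** Let a $\rho$-zCDP mechanism with output $O$ receive independent uniform entries $(E_i)$ and independent side data $E_0$. Choose an index $\iota$ with $\max_i\Pr[\iota=i]\le\eta$, and an independent uniform value $e$. On average over $(\iota,e)$, conditioning on $E_\iota=e$ changes the law of $(E_0,O)$ by at most $\sqrt{\eta\rho/2}$ in total variation.

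*Proof.* Independence and (2) give $\sum_iI(E_i;E_0,O)\le I((E_i)_i;O\mid E_0)\le\rho$. The average KL divergence is thus at most $\eta\rho$. Apply Pinsker's and Jensen's inequalities. ∎

**Step 5. Bound the progress of a protocol.**

**Lemma 6.** Let a private protocol use $n\le n_*/(cm^5)$ clients. Its output satisfies $\mu_{a_{M/2}}(x^h)>3$ with probability at most $1/20$.

*Proof.* Put $n_0=\lfloor\kappa_*/(112q^2)\rfloor$. For large $c$, we have $n\le n_0M/2$. Divide the clients into consecutive windows $t=0,\dots,M/2-1$, each of at most $n_0$ clients.

In the *truncated experiment*, a client in window $t$ receives completely uniform tables at all indices above $t$. The output of this experiment is independent of $a_{M/2}$. By (5), the event in question has probability at most $1/|\mathcal A|\le0.01$ there. It suffices to bound the total variation distance between the real and truncated experiments by $0.03$.

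*The current word remains hidden.* Consider a client in window $t$ of the truncated experiment. Condition on $a_{\le t}$, $v_{<t}$, $\theta$, the server's coins and the earlier messages. All later secrets remain independent and uniform. Let $\pi$ be the posterior law of $v_t$.

Only messages from window $t$ depend on $v_t$. We compare each of them with a reference message that does not.

- If $\rho\le1$, the reference client always has type II. By (2), the conditional $\chi^2$ divergence is at most $q^2(e^{2\rho}-1)\le7q^2\rho$.
- If $\rho>1$, the reference client has uniform signs in place of its noisy copy of $v_t$. Data processing gives $1+\chi^2\le(1+4q^2)^{k'}$.

Let $\mathcal L_v$ be the likelihood ratio of the earlier messages when $v_t=v$, relative to this reference. Multiplying the conditional second moments gives $\mathbb E_{\rm ref}\mathcal L_v^2\le e^{k'/16}$ in both cases. Hence
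$$\mathbb E\max_v\pi(v)=\frac{\mathbb E_{\rm ref}\max_v\mathcal L_v}{|\mathcal V|}\le\frac{\big(\sum_v\mathbb E_{\rm ref}\mathcal L_v^2\big)^{1/2}}{|\mathcal V|}\le e^{-m/32}.$$
So $\eta=\max\{1/|\mathcal A|,\max_v\pi(v)\}$ satisfies $\mathbb E\eta\le2e^{-m/32}$.

*The missing entries have little effect.* Keep the same conditioning, and plant this client's tables $j=t+1,\dots,M-1$ in order. Put $\varepsilon=\sqrt{\eta\rho/2}$. We bound the average change in its message law by Lemma 5, treating the noise on words as part of the mechanism. Requiring the planted sign to be $1$ at most doubles that bound.

For type I, the pair $(a_j,v_j)$ is independent of everything already planted. Planting key table $j$ therefore costs at most $2\varepsilon$.

For type II, the entries already planted depend only on $a_{<j}$ and $v_{<j-1}$. First plant $\xi_{j,a_j}=1$, at cost at most $2\varepsilon$. Next consider word table $j$. Its position $v_{j-1}$ has probabilities at most $\eta$ and is independent of its value $a_j$. Apply Lemma 5 with the unplanted sign table $\xi_j$ included in $E_0$. Both resulting laws give the event $\xi_{j,a_j}=1$ probability $1/2$, so conditioning on that event at most doubles their distance. This step costs at most $4\varepsilon$.

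The client's real and truncated message laws thus differ by at most $6M\varepsilon$ on average. Couple the two experiments, with the same secrets, until their first differing message. Their total variation distance is at most
$$6nM\sqrt\rho\,e^{-m/64}\le\frac{6\sqrt\rho}{100(1+\rho)}\le0.03.\qquad∎$$

### 6.3 Optimality of OBSFL

**Theorem 5 (Two simultaneous targets).** Assume (3). For every private protocol with $n\le n_*/(cm^5)$ clients, there is an instance on which its output satisfies
$$\|\nabla f(w)\|_\infty>\gamma_1\quad\text{or}\quad\|\nabla f(w)\|_{(k)}>\gamma$$
with probability at least $9/10$.

*Proof.* Lemmas 3, 4 and 6 give the claim on average over the secrets, and hence for some choice of them. ∎

**Theorem 6 (Heavy objectives).** Assume (3) and (4). Suppose a private protocol achieves $\|\nabla f(w)\|\le\alpha$ with probability above $1/10$ on every $(k,\tau)$-heavy instance. Then
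$$n=\Omega\left(\frac{\kappa_*}{m^5}\min\Big\{\frac{LDC^2}{\tau^2\alpha^4},\ \frac{\bar LDC}{\tau^{3/2}\alpha^3}\Big\}\right).$$

*Proof.* Use the heavy variant. We first check heaviness. The $x$ and $y$ registers contribute at most
$$(hm+m)\|\nabla f\|_{(k)}^2\le\|\nabla f\|_{(k)}^2/(2\tau)$$
to $\|\nabla f\|^2$. The $z$ register contributes at most $4\alpha^2=\gamma^2/(2\tau)$. If its contribution is nonzero, then $\mu_{a_{M/2}}(x^h)<3+M$, and Lemma 4 gives $\|\nabla f\|_{(k)}>\gamma$. So $f$ is $(k,\tau)$-heavy.

Now let $n\le n_*/(cm^5)$. Let $\mathcal E$ be the event that the output satisfies
$$\frac1{d'}\sum_j\sin^2(\sqrt{d'}z_j-\theta_j)\le\frac14 .$$
Suppose first that all clients hold the zero loss. Then the output is independent of $\theta$. Given the output, the summands are independent with mean $1/2$, so Hoeffding's inequality gives $\Pr[\mathcal E]\le e^{-d'/8}$.

By (2), the real experiment has a likelihood ratio with second moment at most $e^{2\rho n}$ relative to this one. Cauchy–Schwarz bounds the real probability of $\mathcal E$ by $e^{\rho n-d'/16}\le e^{-3}<1/20$.

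Together with Lemma 6, this shows that with probability at least $9/10$, the event $\mathcal E$ fails and the first factor of $\Psi$ equals $1$. The gradient in the $z$ register then has norm greater than $uM/(2r_z)=\alpha$. Substituting $\gamma_1=\gamma=\alpha\sqrt{8\tau}$ in $n_*$ finishes the proof. ∎

For $k=1$, the notion of heaviness used by DPSFL, Theorem 6 matches the one-bit upper bound for every $\rho>0$, up to logarithms. For general $k$, it does so whenever $\rho\le1$.

**Corollary 1 ($\ell_p$ norms).** Fix $p>2$ and $L,\bar L,C,D$. Let $\alpha$ be sufficiently small, $\alpha\le\rho\le1$ and $d\ge\alpha^{-2-4/(p-2)}$. A private protocol that achieves $\|\nabla f(w)\|_p\le\alpha$ with probability above $1/10$ on every instance needs
$$\rho^{-1}\alpha^{-e(p)}/\operatorname{polylog}(1/\alpha)$$
clients.

*Proof.* By Hölder's inequality, such an output meets both targets of Theorem 5 with $\gamma_1=\alpha$ and $\gamma=\alpha k^{1/2-1/p}$. Choose $k$ in three ways.

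- Taking $\gamma\asymp\ln^{-5}(1/\alpha)$ gives the exponent $2+4/(p-2)$.
- Taking $\gamma\asymp\sqrt\alpha$ gives the exponent $3+2/(p-2)$.
- Taking $k=1$ gives the exponent $4$ when $\bar L=\infty$.

In each case $m=O(\ln(1/\alpha))$, and (3) holds for small $\alpha$. ∎

For example, take smooth clients, $p=6$ and $k\asymp\alpha^{-3/2}$. By Theorem 2, each of the targets $\|\nabla f\|_\infty\le\alpha$ and $\|\nabla f\|_{(k)}\le\sqrt\alpha$ can be met alone with $\tilde O(\alpha^{-3}/\rho)$ clients. Meeting both takes $\tilde\Theta(\alpha^{-7/2}/\rho)$ clients.

## 7 Conclusion

One private bit per client suffices for nonconvex FL with logarithmic dependence on the dimension. This holds in the Euclidean norm for heavy gradients, and in every $\ell_p$ norm with $p>2$ without heaviness. In the stated regimes, the number of clients is optimal up to logarithms. Client smoothness improves the $\ell_p$ exponent exactly when $p>4$.

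Our lower bounds do not cover clients who speak repeatedly, and they do not address the number of rounds. The exact logarithmic factors and the range $1<\rho<k$ also remain open.
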